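# The Optimal Error Amplification of Profile Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much confidence is lost when a label-invariant property of discrete distributions is estimated by plugging in the profile maximum likelihood (PML) estimate. If some estimator based on $n$ draws fails with probability $\delta$, PML was known to fail, at about twice the tolerance, with probability at most $\delta e^{3\sqrt n}$, or $\delta^{1-c}\exp\{O(n^{1/3+c})\}$ for any fixed $c>0$. We prove the bound $\delta\exp\{O(n^{1/3})\}$ for every $\delta$, alphabet size, model class and property, and we show that no plug-in method can improve the order $n^{1/3}$. For properties of $d\ge2$ distributions, we lower the power of $n$ from $d/(d+1)$ to $d/(d+2)$, with a lower bound that matches up to logarithmic factors. The upper bounds follow from a maximal inequality for functions that are monotone under majorization.

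## 1 Introduction

### 1.1 Background and Motivation

The entropy and the support size of a discrete distribution do not change when its symbols are renamed, and neither does the divergence between two distributions. Such *symmetric properties* are naturally estimated from the *profile* of the data, which lists how often the observed symbols occur without saying which symbol is which. Profile maximum likelihood (PML) [1] selects the distribution that makes the observed profile most probable. It can be fitted once and then plugged into any symmetric property.

The main justification for this method is a competitive guarantee [2]. If some estimator based on $n$ draws errs by more than $\varepsilon$ with probability at most $\delta$, then PML errs by more than $2\varepsilon$ with probability at most $\delta e^{3\sqrt n}$. The factor multiplying $\delta$ is the *error amplification*. Its size determines the accuracy down to which PML inherits the performance of specialized estimators.

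Han and Shiragur [3] obtained the alternative bound $\delta^{1-c}\exp(c'n^{1/3+c})$, for each fixed $c>0$, and Han [4] showed that the power $1/3$ cannot be lowered. These results leave open whether the losses in the powers of $\delta$ and $n$ are necessary. In particular, for a factor that multiplies $\delta$ itself, the right power of $n$ was only known to lie between $1/3$ and $1/2$. They also leave open the corresponding question for several distributions.

### 1.2 Preview of Contributions and Paper Outline

First, in Section 2 we recall that all profile likelihoods are monotone in a common partial order. In Section 3 we turn this into a maximal inequality with a purely combinatorial constant. We bound the logarithm of that constant by $O(n^{1/3})$ for one sample, and by $n^{d/(d+2)}$ times a logarithmic factor for $d\ge2$ samples.

Second, in Section 4.1 we show that the same constant bounds the amplification of PML. The guarantee holds separately for each true distribution, and its benchmark is the hardest two-point testing problem. It requires no regularity of the property.

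Third, in Section 4.2 we prove that every plug-in method has amplification at least $\exp\{\Omega(n^{d/(d+2)})\}$. For one distribution, the optimal amplification is therefore $\exp\{\Theta(n^{1/3})\}$, and PML attains it. Section 5 discusses limitations, and Appendix A1 contains the proofs.

### 1.3 Related Work

The factor $e^{3\sqrt n}$ in [2] is a bound on the number of profiles. Further applications of PML appear in [5, 6]. The closest result to ours is that of [3], which approximates profile distributions by chaining. The approximation is accurate only up to a power of the probabilities involved, which produces $\delta^{1-c}$. Our argument does not approximate the distributions.

For $d\ge2$ distributions, PML has been applied to closeness testing [7] and divergence estimation [8], and its computation is studied in [9]. To our knowledge, the best previous amplification bound is the number of joint profiles, $\exp\{\Theta(n^{d/(d+1)})\}$.

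The rate $n^{1/3}$ also arises, up to logarithmic factors, in the compression of patterns [10, 11], where one bounds the sum of the maximized profile likelihoods. We need similar control over minima of two likelihoods, whose total mass can be arbitrarily small. Grouping counts on a square-root scale is standard in this literature [3, 11].

Lower bounds built from about $n^{1/3}$ well-separated probabilities appear in [4, 12], and ours uses the same device. The result of [4] applies to the narrower class of additive Lipschitz properties. We use a non-additive property, which gives the exact order and extends to all $d$.

Our other tools are majorization theory [13, 14], Efron's monotonicity theorem [15], and two results on metric entropy [16, 17].

## 2 Preliminaries

### 2.1 Setup and Problem Statement

Fix $d\ge1$. A *source* $p=(p_1,\dots,p_d)$ consists of $d$ distributions on a countable alphabet, and we observe $n$ independent draws from each. Every symbol then has a vector of $d$ counts. The profile is the multiset of nonzero count vectors, which we list in uniformly random order.

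This list belongs to $\Omega=\bigcup_m\Omega_m$, where $\Omega_m$ contains the tuples $k=(k_1,\dots,k_m)$ of nonzero vectors in $\{0,1,2,\dots\}^d$ with sum $(n,\dots,n)$. Its law is $P_p(k)=w(k)Z_p(k)$, where
$$
w(k)=\frac{(n!)^d}{m!\prod_{j,a}k_{j,a}!},
\qquad
Z_p(k)=\sum_{x_1,\dots,x_m\text{ distinct}}\ \prod_{j=1}^m\prod_{a=1}^d p_a(x_j)^{k_{j,a}},
\tag{1}
$$
and $0^0=1$. For $E\subseteq\Omega$, write $w(E)=\sum_{k\in E}w(k)$.

Let $\mathcal P$ be any class of sources and let $\beta\in(0,1]$. A *$\beta$-PML* is a function $\hat p$ of the profile, with values in $\mathcal P$, such that
$$
P_{\hat p(k)}(k)\ge\beta\sup_{q\in\mathcal P}P_q(k)\qquad\text{for all }k\in\Omega .
$$
Taking $\beta<1$ allows for approximate optimization and for suprema that are not attained.

A *property* is a map $f$ from $\mathcal P$ to a metric space with distance $\rho$. An *$(\varepsilon,\delta)$-estimator* of $f$ is a possibly randomized function $\hat f$ of the profile satisfying
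$$
\mathbb P_p\big[\rho(\hat f,f(p))>\varepsilon\big]\le\delta\qquad\text{for all }p\in\mathcal P .
$$
Every statistic that is invariant under relabeling can be viewed as a randomized function of the profile. Indeed, given the profile, the pattern of ties in the data has a law that does not depend on $p$.

We seek the smallest factor $A$ such that the existence of an $(\varepsilon,\delta)$-estimator always implies $\mathbb P_p[\rho(f(\hat p),f(p))>2\varepsilon]\le A\delta$ for all $p\in\mathcal P$.

### 2.2 From Counting Profiles to Ordering Them

The argument of [2] bounds the contribution of each profile separately. We instead compare profiles with one another.

For $k,k'\in\Omega_m$, we say that $k'$ *majorizes* $k$, written $k'\succeq k$, if $k$ is a convex combination of rearrangements of $k'$. Equivalently [13, 14],
$$
\sum_j\varphi(k'_j)\ge\sum_j\varphi(k_j)\qquad\text{for every convex }\varphi:\mathbb R^d\to\mathbb R .
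\tag{2}
$$
For $d=1$, let $F_k(j)$ be the sum of the $j$ smallest entries of $k$. Then $k'\succeq k$ if and only if $F_{k'}(j)\le F_k(j)$ for all $j$ [13].

Call $G:\Omega\to[0,\infty)$ *monotone* if $G(k')\ge G(k)$ whenever $k'\succeq k$. The following fact is a form of Muirhead's inequality.

**Lemma 1.** *For every source $p$, the function $Z_p$ is monotone.*

The minimum of two monotone functions is also monotone. This is useful because the minimum of two likelihoods governs the difficulty of testing between them.

## 3 A Maximal Inequality for Profiles

### 3.1 Reduction to a Combinatorial Constant

For $k\in\Omega_m$, let $U(k)=\{k'\in\Omega_m:k'\succeq k\}$, and define
$$
H_{n,d}=\sum_{k\in\Omega}\frac{w(k)}{w(U(k))}.
\tag{3}
$$

**Proposition 1.** *For every family $\mathcal G$ of monotone functions,*
$$
\sum_{k\in\Omega}w(k)\sup_{G\in\mathcal G}G(k)\le H_{n,d}\,\sup_{G\in\mathcal G}\sum_{k\in\Omega}w(k)G(k).
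$$
*No smaller constant has this property.*

Keeping only the rearrangements of $k$ in $U(k)$ bounds $H_{n,d}$ by the number of distinct profiles. The next two results show that it is much smaller.

### 3.2 One Sample

**Theorem 1.** *There is an absolute constant $C$ such that $\log H_{n,1}\le Cn^{1/3}$ for all $n\ge1$.*

The proof groups counts into levels according to the integer part of their square root, and gives each profile a short description. Two random profiles with the same description have nearly equal partial sums. Moving a few entries of one therefore makes it majorize the other, at a small cost in weight.

Up to logarithms of local counts, a level with $m$ entries requires about $m^{1/4}$ moves and a description of the same length. Any power of $m$ below $1/3$ sums to $O(n^{1/3})$ over the levels, so no factor of $\log n$ appears.

### 3.3 Several Samples

**Theorem 2.** *For each $d\ge2$ there is a constant $C_d$ such that, for all $n\ge2$,*
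$$
\log H_{n,d}\le C_d\,n^{d/(d+2)}(\log n)^{2+3d/2}.
$$

Count vectors cannot be sorted, so here we work with (2). Up to logarithms, describing how a profile acts on convex functions to relative precision $\Delta/n$ takes $(n/\Delta)^{d/2}$ bits. Repairing an error of that size costs $\Delta$ in log-weight. The two costs balance at $\Delta=n^{d/(d+2)}$.

## 4 Error Amplification of Plug-In Estimators

### 4.1 Guarantees for Profile Maximum Likelihood

Let $\operatorname{aff}(p,q)=\sum_k\min\{P_p(k),P_q(k)\}$. This is the smallest sum of the two error probabilities of a profile-based test between $p$ and $q$, when both are known.

**Theorem 3.** *Let $\hat p$ be a $\beta$-PML over any class $\mathcal P$. For every $p\in\mathcal P$ and every loss $\ell:\mathcal P\to[0,\infty)$,*
$$
\mathbb E_p[\ell(\hat p)]\le\frac{H_{n,d}}{\beta}\,\sup_{q\in\mathcal P}\ \ell(q)\operatorname{aff}(p,q).
\tag{4}
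$$
*Consequently, if $f$ has an $(\varepsilon,\delta)$-estimator, then*
$$
\sup_{p\in\mathcal P}\mathbb P_p\big[\rho(f(\hat p),f(p))>2\varepsilon\big]\le\frac{2H_{n,d}}{\beta}\,\delta .
\tag{5}
$$
*For $d=1$, the right-hand side of (5) is at most $(2\delta/\beta)\exp(Cn^{1/3})$.*

Because (5) is linear in $\delta$, PML loses only an additive $O(n^{1/3})+\log(1/\beta)$ in $\log(1/\delta)$ when $d=1$, however small $\delta$ is. The next result expresses the guarantee in terms of accuracy.

**Corollary 1.** *Let $f$ be real-valued. Suppose a relabeling-invariant statistic has bias at most $b_0$ for $f$ on $\mathcal P$, and changes by at most $L/n$ when one observation is altered. Then, for all $p\in\mathcal P$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$
|f(\hat p)-f(p)|\le2b_0+L\sqrt{\frac{2d}{n}\log\frac{4H_{n,d}}{\beta\eta}} .
$$

For fixed $\beta$ and $\eta$, the last term is $O(Ln^{-1/3})$ when $d=1$. For $d\ge2$ it is at most $Ln^{-1/(d+2)}$ times a logarithmic factor, whereas counting profiles gives $Ln^{-1/(2d+2)}$. For two distributions, the rate thus improves from $n^{-1/6}$ to $n^{-1/4}$, up to logarithms.

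### 4.2 Optimality Among All Plug-In Estimators

**Theorem 4.** *For each $d\ge1$ there are constants $\alpha,c,C>0$ such that the following holds for all large $n$. Let $\tilde p$ be any possibly randomized estimator of the source on a countably infinite alphabet. There exist a source $p$, a symmetric property $f$ defined on all sources with values in $[0,1]$, and a relabeling-invariant statistic $\hat f$ such that*
$$
\sup_q\mathbb P_q\big[|\hat f-f(q)|>\varepsilon\big]\le2\exp\{-c\,\varepsilon^2n^{d/(d+2)}\}\quad\text{for all }\varepsilon>0,
$$
*whereas*
$$
\mathbb P_p\big[|f(\tilde p)-f(p)|\ge\alpha\big]\ge\tfrac12 .
$$
*Moreover, $\hat f$ satisfies the assumptions of Corollary 1 with $b_0=0$ and $L\le Cn^{1/(d+2)}$.*

Taking $\varepsilon=\alpha/3$ shows that every plug-in method has amplification at least $\exp\{\Omega(n^{d/(d+2)})\}$. This remains true if the tolerance $2\varepsilon$ is replaced by any fixed multiple of $\varepsilon$. The last claim shows that a term of order $Ln^{-1/(d+2)}$ is also unavoidable in Corollary 1.

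## 5 Discussion

The optimal amplification for one distribution is $\exp\{\Theta(n^{1/3})\}$, and for $d$ distributions the optimal power of $n$ is $d/(d+2)$. PML attains both. The upper bounds use the sampling model only through Lemma 1. Since mixtures preserve monotonicity, they also hold for maximum marginal likelihood over any family of priors on sources.

Three limitations remain. First, a logarithmic gap separates Theorems 2 and 4 when $d\ge2$. Second, our lower bound concerns the best factor that is valid for all $\delta$, and it is established at $\log(1/\delta)\asymp n^{d/(d+2)}$. A smaller factor might suffice at particular smaller values of $\delta$. Third, we have not addressed computation: an approximate PML retains these rates as long as $\log(1/\beta)=O(n^{d/(d+2)})$.

## A1 Mathematical Proofs

Below, $C$ and the constants implicit in $O(\cdot)$ depend only on $d$ and may change between occurrences. Notation introduced in a subsection is local to it.

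### A1.1 Monotonicity and the Maximal Inequality

*Proof of Lemma 1.* View each summand of $Z_p$ as a function of $k\in[0,\infty)^{dm}$. It is the exponential of a linear function or, if some probabilities vanish, a pointwise limit of such exponentials. Hence $Z_p$ is convex. It is also invariant under rearrangements, so Jensen's inequality gives $Z_p(k)\le Z_p(k')$ whenever $k'\succeq k$. ∎

*Proof of Proposition 1.* For monotone $G$,
$$
G(k)\,w(U(k))\le\sum_{k'\in U(k)}w(k')G(k')\le\sum_{k'\in\Omega}w(k')G(k').
$$
Take the supremum over $G$, multiply by $w(k)/w(U(k))$, and sum over $k$. The monotone functions $\mathbf 1_{U(k)}/w(U(k))$, for $k\in\Omega$, show that the constant cannot be reduced. ∎

### A1.2 Auxiliary Lemmas for One Sample

The first lemma rests on the discrete form of Efron's theorem [15], whose short proof we include.

**Lemma A1.** *Let $\mathcal X$ be an interval of nonnegative integers with $\max\mathcal X-\min\mathcal X\le h$. Under $\mathbb P_y$, let $X\in\mathcal X^r$ have law proportional to $\prod_j1/x_j!$ on $\{\sum_jx_j=y\}$. If $S$ is $1$-Lipschitz in the $\ell_1$ norm, then, for all feasible $y,y'$ and all real $u$,*
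$$
|\mathbb E_yS-\mathbb E_{y'}S|\le|y-y'|,
\qquad
\mathbb E_y\,e^{u(S-\mathbb E_yS)}\le e^{u^2rh^2/2}.
$$

*Proof.* We show by induction on $r$ that $X\sim\mathbb P_y$ and $X'\sim\mathbb P_{y+1}$ can be coupled with $X\le X'$ coordinatewise. The case $r=1$ is trivial.

The sequence $a(x)=\mathbf 1\{x\in\mathcal X\}/x!$ is log-concave with interval support, and hence so is its $(r-1)$-fold convolution $a^*$. The law of $X_1$ is proportional to $a(x)a^*(y-x)$. Thus both $X_1$ and $y-X_1$ increase with $y$ in the likelihood ratio order, and therefore stochastically. The quantile coupling then gives $X_1\le X_1'\le X_1+1$. The remaining sums differ by zero or one, so the induction hypothesis applies.

Composing these couplings gives $\|X-X'\|_1=|y-y'|$ for general $y,y'$, which proves the first claim.

For the second, reveal the coordinates one at a time. Changing the latest coordinate moves it, and the sum of the unrevealed coordinates, by at most $h$ each. By the first claim, each increment of the Doob martingale of $S$ has conditional range at most $2h$. Hoeffding's lemma completes the proof. ∎

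Now let $d=1$ and $R=n^{1/3}$. The *level* of an entry $x$ is $\lfloor\sqrt x\rfloor$. The *histogram* of $k\in\Omega$ consists of its distinct levels $s_1<\dots<s_I$ and their multiplicities $m_1,\dots,m_I$, so that $\sum_is_i^2m_i\le n$. Define
$$
J_i=m_1+\dots+m_i,\qquad g_i=s_{i+1}-s_i\ \ (i<I),\qquad M_i=\sum_{i':\,|s_{i'}-s_i|\le4}m_{i'},
$$
with $J_0=0$.

**Lemma A2.** *There are at most $e^{(1+\pi)R}$ histograms, and each satisfies*
$$
\sum_iM_i^{3/10}\le CR,\qquad\sum_{i<I}\log(g_i+2)\le CR .
$$

*Proof.* For any $u>0$, the number of histograms is at most
$$
e^{un}\prod_{s\ge1}\frac1{1-e^{-us^2}}\le e^{un}\prod_{s\ge1}\Big(1+\frac1{us^2}\Big)\le e^{un+\pi/\sqrt u},
$$
by the product formula for $\sinh$. Take $u=R^{-2}$.

The levels above $R$ contain at most $n/R^2=R$ entries. For the other levels, Hölder's inequality gives
$$
\sum_{s_i\le R}m_i^{3/10}\le n^{3/10}\Big(\sum_{s\le R}s^{-6/7}\Big)^{7/10}\le4R .
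$$
By subadditivity, $\sum_iM_i^{3/10}\le9\sum_im_i^{3/10}\le45R$.

For the last bound, use $\log(g+2)\le2\sqrt g$. The indices with $s_{i+1}\le R$ satisfy $\sum\sqrt{g_i}\le\sum g_i\le R$. Among the other indices, the first has $g_i/s_{i+1}^2\le1/R$, and the rest have $g_i/s_{i+1}^2\le1/s_i-1/s_{i+1}$ with $s_i>R$. Over these indices, the Cauchy–Schwarz inequality gives
$$
\sum\sqrt{g_i}\le\Big(\sum s_{i+1}^2\Big)^{1/2}\Big(\sum\frac{g_i}{s_{i+1}^2}\Big)^{1/2}\le\sqrt{2n/R}=\sqrt2\,R .\qquad∎
$$

### A1.3 One Sample

*Proof of Theorem 1.* We cover $\Omega$ by $e^{O(R)}$ sets, called types, and show that each contributes $e^{O(R)}$ to (3).

Call the index $i$ *high* if $s_i\ge4$, and *low* otherwise. Set $e_i=\lfloor s_i/g_i\rfloor$ for high $i<I$, and $e_i=0$ for all other $i\in\{0,\dots,I\}$.

*Types.* A type specifies the following data about $k$.

1. The histogram, and the multiplicities of the values $1,\dots,15$.
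2. For each high $i$, a partition of $[s_i^2,(s_i+1)^2)$ into at most $5m_i^{1/4}$ *bins*, and the number of entries in each bin. Bins are unions of consecutive cells in the division of this interval into $m_i$ equal half-open cells. A bin of length $h$ with $r$ entries must satisfy
$$
rh^2\le9s_i^2m_i^{1/4}.
\tag{A1}
$$
3. For each bin at level $s_i$, the integer $\lfloor y/s_i\rfloor$, where $y$ is the sum of all entries of $k$ below the right endpoint of the bin.
4. For each high $i<I$, the integer $\lfloor F_k(J_i)/(e_i+1)\rfloor$.

We identify a type $\tau$ with the set of all $k$ that match its data. Different types may overlap.

Every $k$ has a type. To see this, give each cell at level $s_i$ a mass equal to one plus its number of entries, so that the total mass is $2m_i$. Form bins from left to right, starting each with one cell and extending it as long as its mass stays at most $m_i^{3/4}$. Any two consecutive bins have total mass above $m_i^{3/4}$, so there are at most $4m_i^{1/4}+1$ bins. A bin with one cell has $r\le m_i$ and $h\le3s_i/m_i$. Any other bin has $r\le m_i^{3/4}$ and $h\le3s_im_i^{-1/4}$. In both cases (A1) holds.

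*Counting types.* Item 1 has at most $e^{(1+\pi)R}(n+1)^{15}$ values. In item 2, each bin has at most $(m_i+1)^2$ choices for its endpoint and its count.

Read item 3 from left to right. The earlier data locate the sum of the entries below the current bin within an interval of length $s_i$. The sum inside the bin lies in a known interval of length at most $2s_im_i$. This leaves at most $2m_i+3$ choices.

Finally, item 3 confines $F_k(J_i)$ to $s_i$ consecutive integers. Since $e_i+1>s_i/g_i$, item 4 has at most $g_i+2$ choices. By Lemma A2, the logarithm of the number of types is at most
$$
CR+C\sum_im_i^{1/4}\log(2m_i)+\sum_{i<I}\log(g_i+2)=O(R).
\tag{A2}
$$

*Constructing majorants.* Fix a nonempty type $\tau\subseteq\Omega_m$ and $k,k'\in\tau$. Let $D_j=F_{k'}(j)-F_k(j)$. By item 1, $D_j=0$ at all ranks $j$ belonging to low levels. Moreover,
$$
|D_{J_i}|\le e_i\quad(0\le i\le I),\qquad|D_j-D_{j-1}|\le2s_i\quad(J_{i-1}<j\le J_i).
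\tag{A3}
$$
The first bound follows from items 1 and 4, and from $D_0=D_m=0$. The second holds because the entries of rank $j$ in $k$ and $k'$ both have level $s_i$.

For high $i$, let $t_i=t_i(k,k')$ be the smallest positive integer such that $D_j\le3s_it_i$ for all $J_{i-1}<j\le J_i$. Sums and products involving $t_i$ will range over high $i$. Define $V_j=0$ on low levels, $V_{J_i}=e_i$ for $0\le i\le I$, and, for high $i$,
$$
V_j=3s_i\min\{j-J_{i-1},\ J_i-j,\ t_i\},\qquad J_{i-1}<j<J_i .
$$
Since $e_{i-1},e_i\le s_i$, the bounds (A3) imply $V_j\ge D_j$ for every $j$.

Form $k''$ by adding $v_j=V_{j-1}-V_j$ to the entry of rank $j$ in $k'$, breaking ties by position. Entries at low levels do not move. At a high level, at most $2t_i$ entries move, each by at most $3s_i$. They land in
$$
[s_i^2-3s_i,\ s_i^2+5s_i]\subseteq[(s_i-2)^2,\ (s_i+3)^2).
\tag{A4}
$$
Thus all entries stay positive, and their total is unchanged because $V_0=V_m=0$. Also,
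$$
F_{k''}(j)\le F_{k'}(j)-V_j\le F_k(j)\qquad\text{for all }j,
$$
so $k''\in U(k)$.

*The cost of the construction.* For $s_i\ge4$, the logarithm of every integer in the first interval of (A4) is within $12/s_i$ of $2\log s_i$. Moving an entry $x$ by $v$ therefore gives $\log\{(x+v)!/x!\}\le2v\log s_i+36$. The displacements at level $s_i$ add up to $e_{i-1}-e_i$. Summing by parts,
$$
\log\frac{w(k')}{w(k'')}\le\sum_{i<I}2e_i\log\frac{s_{i+1}}{s_i}+72\sum_it_i\le74\sum_it_i ,
$$
because $e_i\log(s_{i+1}/s_i)\le e_ig_i/s_i\le1$, and $e_i=0$ for low $i$.

Now fix $k$ and the vector $t=(t_i)$, which fixes all the $v_j$. We can recover $k'$ from $k''$ once we know, for each $j$ with $v_j\ne0$, the position of the entry that was moved by $v_j$. If that entry came from level $s_i$, its new level is within two of $s_i$, by (A4). Again by (A4), at most $M_i$ entries of $k''$ have such a level. Hence each $k''$ has at most $\prod_iM_i^{2t_i}$ preimages with this $t$, and
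$$
w(U(k))\ge w\{k'\in\tau:t(k,k')=t\}\,\prod_i(e^{74}M_i^2)^{-t_i}.
$$
Average these inequalities with the weights $\prod_i2^{-t_i}$, which sum to one. With $\theta_i=75+2\log M_i$, we obtain
$$
w(U(k))\ge\sum_{k'\in\tau}w(k')\exp\Big\{-\sum_i\theta_it_i(k,k')\Big\}.
$$
Let $k,k'$ now be independent, each with law $w(\cdot)/w(\tau)$ on $\tau$. Jensen's inequality for $x\mapsto1/x$ gives
$$
\sum_{k\in\tau}\frac{w(k)}{w(U(k))}\le\mathbb E\exp\Big\{\sum_i\theta_it_i(k,k')\Big\}.
\tag{A5}
$$

*Bounding the number of moves.* For both $k$ and $k'$, condition on the low entries, on the bin containing each other entry, and on the exact sum in every bin. These quantities determine membership in $\tau$. The contents of the bins are therefore conditionally independent, with laws as in Lemma A1.

Consider a rank $j$ that falls in a bin at level $s_i$, and let $j_0$ be the number of entries below this bin. Then
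$$
D_j=D_{j_0}+S(k')-S(k),
$$
where $S$ is the sum of the $j-j_0$ smallest entries in the bin, a $1$-Lipschitz function of its contents. By items 1 and 3, $|D_{j_0}|\le s_i$, and the two bin sums differ by at most $2s_i$.

Let $\xi_j$ be $S(k')-S(k)$ minus its conditional mean. Lemma A1 and (A1) yield, conditionally,
$$
D_j\le3s_i+\xi_j,\qquad\mathbb E\,e^{u\xi_j}\le\exp\{9u^2s_i^2m_i^{1/4}\}.
$$
Hence $t_i\le2+\max_j(\xi_j)_+/(3s_i)$, with the maximum taken over the $m_i$ ranks at that level. These upper bounds are conditionally independent across levels. Bounding the exponential of each maximum by a sum, we find that (A5) is at most
$$
\prod_ie^{2\theta_i}\Big(1+m_i\,e^{\theta_i^2m_i^{1/4}}\Big)\le\exp\Big\{C\sum_iM_i^{3/10}\Big\}=e^{O(R)},
$$
by Lemma A2. Summing over types and using (A2) proves the theorem. ∎

### A1.4 Several Samples

Write $\mathcal N(\mathcal K,\mathcal T)$ for the least number of translates of $\mathcal T$ that cover $\mathcal K$, and $\mathcal K^\circ$ for the polar of $\mathcal K$. Let $B_1$ and $B_\infty$ be the unit balls of $\ell_1$ and $\ell_\infty$. We use two published results.

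**Lemma A3** ([16]). *For $\eta\in(0,1)$, the convex functions on a unit cube in $\mathbb R^{d'}$ that are $4$-Lipschitz and bounded by one in absolute value can be covered by $\exp(C_{d'}\eta^{-d'/2})$ sup-norm balls of radius $\eta$.*

**Lemma A4** ([17]). *There is an absolute constant $C_0$ such that all origin-symmetric convex bodies $\mathcal K,\mathcal T\subset\mathbb R^N$ satisfy*
$$
\log\mathcal N(\mathcal K,\mathcal T)\le\Lambda^2\log\mathcal N(\mathcal T^\circ,\Lambda^{-1}\mathcal K^\circ),\qquad\Lambda=C_0\log(2+N).
$$

*Proof of Theorem 2.* Let $\Delta=n^{d/(d+2)}$. Since $d\ge2$, we have $n/\Delta\le\Delta$.

*Boxes.* Divide each axis into $\{0\}$, $\{1\}$ and the intervals $[2^i,2^{i+1})$ for $i\ge1$. Products of these sets are *boxes*, and $O(\log^dn)$ of them meet $[0,n]^d$. Coordinate $a$ of a box is *free* if its range is an interval $[K_a,2K_a)$. For a box with a free coordinate, define
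$$
K=\max_aK_a,\qquad u=\lceil\Delta/K\rceil,\qquad r=4^d(u+2^{d+1}).
$$
Let $Q$ be the larger box obtained by widening each free range to $[K_a/2,5K_a/2]$. Its vertices are integer points, and it does not contain the origin.

Call a box *crowded* for $k$ if it has a free coordinate and contains at least $4^d(2+2^{d+1})\Delta$ entries of $k$. A crowded box contains at least $r$ and at most $n/K$ entries. In particular, $K\le n/\Delta\le\Delta$, so $rK\le C\Delta$.

*Types.* Fix a crowded box, and let $N\le n^d$ be its number of integer points. Let $\mathcal F\subset\mathbb R^N$ be the closure of the set of restrictions to these points of convex functions $Q\to[-1,1]$. This set is convex and contains zero. After each free coordinate is divided by $K_a$, these functions are $4$-Lipschitz on the original box.

Set
$$
t=\frac{\Delta}{2n},\qquad\eta=\frac t{3\Lambda},\qquad\mathcal K=\mathcal F-\mathcal F+\eta B_\infty .
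$$
Lemma A3 gives $\log\mathcal N(\mathcal K,3\eta B_\infty)\le C\eta^{-d/2}$. Lemma A4 then gives
$$
\log\mathcal N(B_1,t\mathcal K^\circ)\le C\Lambda^2\eta^{-d/2}\le C\Delta(\log n)^{2+d/2}.
$$
Fix such a cover of $B_1$, and assign each point of $B_1$ to one translate containing it.

For each crowded box, the *type* of $k$ records the number and the sum of the entries in the box, and the translate assigned to their empirical distribution. For every other box, it records the multiset of entries, which has $e^{O(\Delta\log n)}$ possible values. The number of types is therefore at most
$$
\exp\{C\Delta(\log n)^{2+3d/2}\}.
\tag{A6}
$$

For convex $\varphi:\mathbb R^d\to\mathbb R$, let $\omega(\varphi)$ be the sup-norm distance on $Q$ from $\varphi$ to the affine functions. Suppose $k$ and $k'$ have the same type. In a crowded box, affine functions have the same sum over the entries of both, and the two empirical distributions differ by an element of $2t\mathcal K^\circ$. Since $\mathcal F\subseteq\mathcal K$, the sums over that box satisfy
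$$
\sum\varphi(k_j)-\sum\varphi(k_j')\le2t\,\frac nK\,\omega(\varphi)\le u\,\omega(\varphi).
\tag{A7}
$$

*Constructing majorants.* In each crowded box, select the first $r$ entries of $k'$. Each selected entry $x$ is the mean of a product distribution on the vertices of $Q$ that gives every vertex probability at least $4^{-d}$. Let $Y$ have this distribution, and let $\lambda$ be a supporting affine function of $\varphi$ at $x$. The function $\varphi-\lambda$ is nonnegative and convex, so its maximum on $Q$ is attained at a vertex. Therefore
$$
\mathbb E\varphi(Y)-\varphi(x)=\mathbb E(\varphi-\lambda)(Y)\ge4^{-d}\max_Q(\varphi-\lambda)\ge4^{-d}\omega(\varphi).
$$

Let $\nu$ be the sum of these $r$ distributions. Remove the selected entries, and place $\lfloor\nu(v)\rfloor$ new entries at each vertex $v$. The remainder of $\nu$ has an integer mass $r_0\le2^d$ and an integer first moment in $r_0Q$. Splitting each coordinate of this moment as evenly as possible expresses it as a sum of $r_0$ integer points of $Q$. Use these points as the last $r_0$ new entries.

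This rounding preserves mass and first moment, so it changes the sum of $\varphi$ by at most $2r_0\omega(\varphi)$. The whole replacement does not depend on $\varphi$, and it increases the sum of $\varphi$ by at least
$$
(r4^{-d}-2^{d+1})\,\omega(\varphi)=u\,\omega(\varphi).
$$
Let $k''\in\Omega$ be the result of doing this in every crowded box. By (A7) and (2), $k''$ majorizes every $k$ with the same type as $k'$.

*The cost of the construction.* The product of the factorials of the coordinates of a new entry is at most $n^{3dK}$. Since $rK\le C\Delta$ in each crowded box,
$$
w(k'')\ge w(k')\exp\{-C\Delta\log^{d+1}n\}.
$$
Moreover, $k'$ and $k''$ differ in $O(\Delta\log^dn)$ entries, so each $k''$ has at most $\exp\{C\Delta\log^{d+1}n\}$ preimages. It follows that, for every $k$ in a type $\tau$,
$$
w(U(k))\ge w(\tau)\exp\{-C\Delta\log^{d+1}n\}.
$$
Each type thus contributes at most $\exp\{C\Delta\log^{d+1}n\}$ to (3). Together with (A6), this proves the theorem. ∎

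### A1.5 Guarantees for Profile Maximum Likelihood

*Proof of Theorem 3.* By Lemma 1, the functions $G_q=\ell(q)\min\{Z_p,Z_q\}$, for $q\in\mathcal P$, are monotone. They satisfy
$$
\sum_kw(k)G_q(k)=\ell(q)\operatorname{aff}(p,q).
$$
Since $Z_{\hat p(k)}(k)\ge\beta Z_p(k)$, we also have
$$
\sup_{q\in\mathcal P}G_q(k)\ge\beta\,\ell(\hat p(k))\,Z_p(k).
$$
Proposition 1 now gives (4).

For (5), take $\ell(q)=\mathbf 1\{\rho(f(q),f(p))>2\varepsilon\}$. Let $\pi(k)$ be the probability, given the profile $k$, that the $(\varepsilon,\delta)$-estimator is within $\varepsilon$ of $f(p)$. If $\ell(q)=1$, this event is an error under $q$. Hence
$$
\operatorname{aff}(p,q)\le\sum_kP_p(k)\{1-\pi(k)\}+\sum_kP_q(k)\pi(k)\le2\delta .
$$
The last claim follows from Theorem 1. ∎

*Proof of Corollary 1.* By McDiarmid's inequality, the statistic is a $(b_0+t,\delta)$-estimator with $\delta=2\exp\{-2nt^2/(dL^2)\}$. Choose $t$ so that $2H_{n,d}\delta/\beta=\eta$, and apply (5). ∎

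### A1.6 Optimality Among All Plug-In Estimators

*Proof of Theorem 4.* We construct a statistic whose mean vector cannot be learned accurately, although the distance from that mean to any fixed vector can be.

*The sources.* For a small constant $\kappa>0$, chosen below, let
$$
n'=\lfloor n/2\rfloor,\qquad g=\lfloor\kappa n^{1/(d+2)}\rfloor,\qquad N=g^d,\qquad b=\sqrt{n'/N},\qquad\gamma=1/20 .
$$
Use symbols $v\in\{1,\dots,g\}^d$ and one additional symbol. The base source $r$ has
$$
r_a(v)=\frac{g+v_a}{4gN}\in\Big[\frac1{4N},\frac1{2N}\Big],
$$
and each $r_a$ puts its remaining mass, which is at least $1/2$, on the additional symbol.

For $\sigma\in\{-1,1\}^N$, obtain $p^\sigma$ by adding $\sigma_v\gamma b/n'$ to each $r_1(v)$ and adjusting the mass of the additional symbol. This is a valid source for large $n$. Bounding the Kullback–Leibler divergence by the chi-squared divergence, the divergence of the full data under $p^\sigma$ from the data under $r$ is at most
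$$
n\,(4N^2+2N^2)(\gamma b/n')^2\le18\gamma^2N .
\tag{A8}
$$
The points $z_v=n'(r_1(v),\dots,r_d(v))$ form a grid of spacing $\Lambda b$, where $\Lambda=b/(4g)\ge\kappa^{-(d+2)/2}/7$. We take $\kappa$ small enough that $\Lambda\ge4$.

*The statistic.* Let $\mathbf e$ be the first coordinate vector, and let $\psi(x)=(1-\|x-\mathbf e\|_\infty)_+$. Given $n'$ draws from each distribution, let $X_x$ be the count vector of symbol $x$. Define
$$
T_v=\max_x\psi\Big(\frac{X_x-z_v}b\Big)\in[0,1],\qquad\mu(q)=\mathbb E_qT\in[0,1]^N .
$$
The vector $T$ is invariant under relabeling. Altering one observation moves at most two count vectors, by one unit each. The supports of the $N$ bumps are more than one unit apart, so $T$ changes by at most $2/b$ in $\ell_1$ norm.

*Separation of the means.* Under $p^\sigma$, the vector $(X_v-z_v)/b$ has independent coordinates. Uniformly in $v$ and $\sigma$, it is asymptotically normal, with mean $\sigma_v\gamma\mathbf e$ and variances $Nr_a(v)\in[1/4,1/2]$.

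The function $\psi$ vanishes unless $x_1>0$. On that half-space, the normal density with mean $\gamma\mathbf e$ exceeds the one with mean $-\gamma\mathbf e$. By compactness of the set of variances, the two normal expectations of $\psi$ differ by at least $4a_0$, for some $a_0>0$ depending only on $d$.

We have $T_v=\psi((X_v-z_v)/b)$ unless the count vector of another symbol lies within $2b$ of $z_v$ in sup norm. For the additional symbol, this has probability $o(1)$. The counts of a symbol $v'\ne v$ have variances at most $b^2$, so Bernstein's inequality bounds its probability of doing so by
$$
2d\exp\{-(\Lambda\|v-v'\|_\infty-3)/3\}.
$$
Choose $\kappa$ so small that these bounds sum to at most $a_0$. For large $n$, each $\mu_v(p^\sigma)$ is then within $3a_0/2$ of the corresponding normal expectation. Hence
$$
|\mu_v(p^\sigma)-\mu_v(p^{\sigma'})|\ge a_0\qquad\text{whenever }\sigma_v\ne\sigma'_v .
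$$

*Failure of the plug-in estimator.* By the Varshamov–Gilbert bound, there are at least $e^{N/8}$ sign vectors at pairwise Hamming distance at least $N/4$. Their means $\mu(p^\sigma)$ have pairwise squared distances at least $a_0^2N/4$.

Decode $\sigma$ by the mean nearest to $\mu(\tilde p)$. By (A8) and Fano's inequality, for large $n$ this decoder errs with probability at least $1/2$ under some $p=p^\sigma$. Define
$$
f(q)=\frac1N\|\mu(q)-\mu(p)\|_2^2,\qquad\alpha=\frac{a_0^2}{16}.
$$
Then $f(p)=0$, and a decoding error implies $f(\tilde p)\ge\alpha$.

*A good estimator.* Compute $T'$ and $T''$ from two disjoint parts of the data, each with $n'$ draws per distribution, and set
$$
\hat f=\frac1N\big\langle T'-\mu(p),\ T''-\mu(p)\big\rangle .
$$
By independence, $\mathbb E_q\hat f=f(q)$ for every source $q$. Altering one observation changes $\hat f$ by at most $2/(bN)$, so we may take $L=2n/(bN)\le Cn^{1/(d+2)}$. McDiarmid's inequality for the $2dn'$ observations gives
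$$
\mathbb P_q\big[|\hat f-f(q)|>\varepsilon\big]\le2\exp\{-\varepsilon^2N/(4d)\}.
$$
Since $N\asymp n^{d/(d+2)}$, the proof is complete. ∎
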